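# Synaptic Weight Changes Are Gaussian up to Two Sharp Sample-Size Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pogodin et al. (2024) proposed to identify the geometry of synaptic plasticity as the one in whose dual space weight changes are Gaussian. Their theorem treats finitely many synapses of a linearized mirror descent solution, with $N=o(D^{1/(5+\delta)})$ training samples for $D$ synapses. Here we determine how far Gaussianity extends under their pairwise assumptions on the inputs, and we remove the linearization. There are two thresholds. Any fixed set of synapses is Gaussian when $N=o(\sqrt D)$. If the labels come from a teacher, the histogram of a single network is Gaussian when $N=o(D)$, even if the data matrix is singular. Bounded, pairwise independent inputs show that neither range can be enlarged. The histogram result rests on the Brascamp–Lieb inequality, and it justifies the proposed test for negative entropy and $p$-norm potentials.

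## 1 Introduction

Gradient-based models of learning in the brain need a notion of distance between synaptic weights. Pogodin et al. (2024) argued that this distance can be read off from data. Each geometry has a dual space, and the total weight change should look Gaussian in the right one. They proved a central limit theorem to this effect, restricting the dependence between inputs only through pairwise correlations.

That theorem, however, does not cover the experiment it motivates. It needs $N=o(D^{1/(5+\delta)})$, while the accompanying simulations use $N=D^{0.5}$ and $N=D^{0.75}$. It describes a first-order approximation of the trained weights. It also concerns a few synapses over repeated training runs, whereas an experimenter sees many synapses after one run.

Here we address all three points for linear regression. We extend the central limit theorem to $N=o(\sqrt D)$ and to the exact solution (Theorem 1). We then prove that the histogram of the exact solution is Gaussian for all $N=o(D)$ (Theorem 2). Finally, we show that both ranges are optimal (Theorem 3). Between the two thresholds, individual synapses can be far from Gaussian while the population remains Gaussian.

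### 1.1 Related work

Our starting point is Theorem 1 of Pogodin et al. (2024), who suggested that their exponent could be improved. Like them, we use the description of mirror descent limits as Bregman projections (Gunasekar et al., 2018; Azizan & Hassibi, 2019). Our proof of Theorem 1 keeps their idea of comparing the Gram matrix with the identity.

A separate literature describes convex estimators when $N$ is proportional to $D$. It covers Gaussian inputs (Thrampoulidis et al., 2015), independent entries (Han & Shen, 2023) and independent blocks (Lahiry & Sur, 2024). Closest to Theorem 2 is Ghane et al. (2024), who prove universality of the weight histogram of mirror descent solutions. They assume a strongly convex potential, moment bounds for all linear forms of the input, concentration of all its quadratic forms, and a lower bound on the least singular value of the data. Louart (2026) proves a central limit theorem for linear functionals of quadratically regularized estimators under a Poincaré inequality. Pairwise assumptions imply none of these conditions on the data, and negative entropy is not strongly convex. Our results do not cover the proportional regime, where Gaussianity can fail.

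Our main technical step bounds the maximum of a random concave function over a nearly arbitrary subspace. Chardon et al. (2026) study the worst-case order of such a maximum for logistic likelihoods, using Shtarkov sums. We need the exact leading constant. To get it, we combine Gaussian smoothing, as used in PAC-Bayesian bounds (Catoni, 2007), with the form of the Brascamp–Lieb inequality that Ball (1989) used for sections of the cube.

## 2 Mirror descent setting

Mirror descent with potential $\phi$ and loss $l$ follows $\nabla\phi(\mathbf w^{t+1})=\nabla\phi(\mathbf w^t)-\eta\nabla l(\mathbf w^t)$. Consider linear regression with data $\mathbf X\in\mathbb R^{N\times D}$ and labels $\mathbf y=\mathbf X\mathbf w^*+\boldsymbol\varepsilon$. If the iterates converge to a point that fits the data, that point is
$$\mathbf w^\infty=\arg\min\{D_\phi(\mathbf w,\mathbf w^0):\mathbf X\mathbf w=\mathbf y\},\tag{1}$$
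where $D_\phi$ is the Bregman divergence (Gunasekar et al., 2018). We study this solution.

**Potentials.** Weights have size $D^{-1/2}$, so we write $W_i=\sqrt D\,w_i$ and $\phi(\mathbf w)=\sum_i f(W_i)$. For $p$-norms and negative entropy, this rescaling only multiplies $D_\phi$ by a constant. We assume that $f'$ is an increasing bijection from an open interval containing $W_i^0$ onto $\mathbb R$, and we restrict $W_i$ to that interval. For negative entropy it is the half-line with the sign of $W_i^0$. We also assume that, almost surely, $f$ is $C^2$ near $W_i^0$ with $f''(W_i^0)>0$.

### 2.1 Implicit bias in the dual space

A dual change $t$ moves synapse $i$ by
$$g_i(t)=(f')^{-1}\big(f'(W_i^0)+t\big)-W_i^0 .$$
Put $h_i=g_i'(0)=1/f''(W_i^0)$ and $G_i(t)=\int_0^t g_i$. The convex conjugate of $G_i$ is $F_i(z)=D_f(W_i^0+z,W_i^0)$.

Let $\Delta_i=W_i^*-W_i^0$, and let $V$ be the row space of $\mathbf X$. In terms of $u_i=f'(W_i^\infty)-f'(W_i^0)$, the Lagrange conditions for (1) are
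$$\mathbf u\in V,\qquad \mathbf X\,g(\mathbf u)=\mathbf r:=\mathbf X\boldsymbol\Delta+\sqrt D\,\boldsymbol\varepsilon,\tag{2}$$
where $g(\mathbf u)_i=g_i(u_i)$. By strict convexity, (2) has at most one solution, and a solution determines the minimizer in (1). We normalize it as
$$Z_i=\frac{h\,u_i}{\sqrt\gamma},\qquad \gamma=\frac ND,\qquad h=\mathbb E\,h_1 .$$
The *linearized* problem replaces $g_i(t)$ by $h_it$. In that case $Z_i$ is exactly the variable in Theorem 1 of Pogodin et al. (2024).

## 3 Weight distributions of the exact solution

We let $N,D\to\infty$ and always assume the following.

**(A1) Inputs.** The rows of $\mathbf X$ are i.i.d. copies of a vector $\mathbf x$, whose law may depend on $D$. With $c_{ij}=\mathbb E\,x_ix_j$, $c'_{ij}=\operatorname{Cov}(x_i^2,x_j^2)$ and a constant $K$,
$$\mathbb E\,x_i^2=1,\qquad \mathbb E\,x_i^8\le K,\qquad \sum_{i,j\le D}c_{ij}^2\le KD,\qquad \sum_{i,j\le D}c'_{ij}\le KD .$$

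**(A2) Weights and labels.** The pairs $(W_i^0,W_i^*)$ are i.i.d. with a fixed law, and so are the noises $\varepsilon_n$. The pairs, the noises and $\mathbf X$ are independent. Moreover $\mathbb E\Delta_1=\mathbb E\varepsilon_1=0$, the quantities $\mathbb E\Delta_1^8$, $\mathbb E\varepsilon_1^4$ and $h$ are finite, and $\sigma^2:=\mathbb E\Delta_1^2+\mathbb E\varepsilon_1^2>0$.

Below, $L_i$, $\Lambda_i$ and $\varrho_i$ denote fixed functions of $(W_i^0,W_i^*)$. For individual synapses we use one more condition.

**(A3) Smoothness.** $\mathbb E\,h_1^2<\infty$, and $|g_1(t)-h_1t|\le L_1t^2$ for $|t|\le1$, with $\mathbb E L_1^2<\infty$.

**Theorem 1 (Individual synapses).** *Assume (A1)–(A3) and $N=o(\sqrt D)$. Then (2) has a solution with probability tending to one. For every finite index set $\mathcal A$ on which the $c_{ij}$ converge to a matrix $\Sigma_{\mathcal A}$,*
$$(Z_i)_{i\in\mathcal A}\longrightarrow_d\mathcal N(0,\sigma^2\Sigma_{\mathcal A}).$$
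*The same holds for the linearized problem, where (A3) reduces to $\mathbb E\,h_1^2<\infty$.*

*Proof sketch.* The multiplier $\mathbf r/(Dh)$ solves (2) up to a relative error $\sqrt{N/D}$. Local strong convexity transfers this estimate to the exact multiplier. Reading off one synapse costs a further factor $\sqrt N$.

Bounded inputs with summable correlations satisfy (A1), and $W_i^*=0$ gives labels independent of the inputs. Theorem 1 therefore contains both Gaussian process limits of Pogodin et al. (2024).

Beyond $N=\sqrt D$, the data matrix can be singular, so the labels must be realizable. We replace (A3) by the following.

**(A4) Admissible teacher.** There is no label noise. There is a margin $\varrho_1\in(0,1]$ such that $W_1^*\pm\varrho_1$ lie in the interval allowed for the synapse, $\mathbb E\,F_1(\Delta_1\pm\varrho_1)^4<\infty$, and $\mathbb E\varrho_1^{-a}<\infty$ for some $a>0$. Also, $G_1(t)\le\Lambda_1t^2e^{t^2}$ for all $t$, with $\mathbb E\Lambda_1<\infty$.

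**Theorem 2 (Histogram of one network).** *Assume (A1), (A2), (A4) and $N=o(D)$. Then (2) has a solution almost surely, and*
$$\frac1D\sum_{i=1}^D\delta_{(W_i^0,\,Z_i)}\longrightarrow \operatorname{law}(W_1^0)\otimes\mathcal N(0,\sigma^2)$$
*weakly, in probability. In addition, $\mathbb E\,D_\phi(\mathbf w^\infty,\mathbf w^0)=(1+o(1))\,N\sigma^2/(2h)$.*

*Proof sketch.* The vector $\mathbf u$ maximizes a sum of independent concave functions over $V$. We bound the maximum by an integral over $V$, which the Brascamp–Lieb inequality reduces to one-dimensional integrals. The data then enter only through leverage scores, which (A1) controls. An explicit vector with a Gaussian histogram attains the same bound up to $o(N)$, so it must be close to $\mathbf u$ at most synapses.

Full proofs are in Appendix A.

**Using the result as a test.** An experimenter does not know $f$, and computes dual changes with a candidate $\tilde f$. Theorem 2 determines the outcome.

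**Corollary 1.** *In the setting of Theorem 2, let $\tilde f$ be a differentiable potential such that $\tilde f''(W_1^0)$ exists and is positive almost surely. Put $\Omega=\tilde f''(W_1^0)/f''(W_1^0)$. The histogram of $h\gamma^{-1/2}\big(\tilde f'(W_i^\infty)-\tilde f'(W_i^0)\big)$ converges weakly, in probability, to the law of $\Omega Z$, where $Z\sim\mathcal N(0,\sigma^2)$ is independent of $\Omega$. This law is Gaussian if and only if $\Omega$ is almost surely constant.*

The test thus recovers $f''$, up to a constant factor, at the values taken by the initial weights.

## 4 Examples and counterexamples

### 4.1 Standard potentials

Suppose that $|W_1^0|$ and $|W_1^*|$ are each log-normal or half-normal, with $\mathbb E\Delta_1=0$. In checking (A4) we take $\boldsymbol\varepsilon=0$.

**Negative entropy.** Here $g_1(t)=W_1^0(e^{t\operatorname{sign}W_1^0}-1)$, and we can take $h_1=L_1=\Lambda_1=|W_1^0|$. So (A3) holds. If the teacher respects the sign of each synapse, (A4) holds with $\varrho_1=\min(1,|W_1^*|/2)$.

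**$p$-norms, $p>1$.** Here $(f')^{-1}(\theta)=\operatorname{sign}(\theta)|\theta|^{1/(p-1)}$ and $h_1=|W_1^0|^{2-p}/(p-1)$. Use Taylor's theorem for $|t|\le|f'(W_1^0)|/2$ and the triangle inequality otherwise. This gives $L_1=C_p(1+|W_1^0|^{3-2p})$ and $\Lambda_1=C_p(1+h_1)$, and we take $\varrho_1=1$.

For log-normal initial weights, both theorems therefore cover every $p>1$. For Gaussian initial weights, Theorem 2 covers $p<3$, which is the whole range where $h$ is finite. The exact version of Theorem 1 then covers $p<7/4$ and $p=2$.

### 4.2 Sharpness of the thresholds

**Theorem 3.** *Fix $c\in(0,1]$. Each statement below holds for some centered, unit-variance, uniformly bounded inputs with pairwise independent coordinates. In 1–3, take $\boldsymbol\varepsilon=0$.*

1. *Let $c\sqrt D\le N=o(D)$, with $f(w)=w^2/2$ and independent standard Gaussian $W_1^0,W_1^*$. Then $\mathbf X$ has rank $N$ almost surely, but $Z_1$ is not tight.*
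2. *Let $c\sqrt D\le N=o(D)$. Then $Z_1$ is not tight for any potential and weights satisfying (A2) and (A4).*
3. *Let $cD\le N\le D$. For any potential and weights satisfying (A2) and (A4) such that $(W_1^0,W_1^*)$ has an atom, the histogram of the $Z_i$ has an atom of mass bounded away from zero, with probability tending to one.*
4. *Let $N\ge c\sqrt D$, and let $\varepsilon_1$ have a density. With probability bounded away from zero, no weights fit the data.*

*In 1, 2 and 4, the inputs are the first $D$ terms of one infinite sequence.*

In part 1 the exact and linearized solutions coincide, so $1/2$ is the optimal exponent in Theorem 1 of Pogodin et al. (2024). Parts 3 and 4 show that Theorem 2 extends neither to $N\asymp D$ nor to noisy labels. The proof is in Appendix B.

## 5 Discussion

Under pairwise assumptions on the inputs, individual weight changes are guaranteed to be Gaussian exactly when $N=o(\sqrt D)$. For realizable tasks, the histogram is guaranteed to be Gaussian exactly when $N=o(D)$. The quantity that an experiment measures is thus the more robust of the two.

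Several limitations remain. The thresholds are worst-case, and particular input laws may do better. We treat linear models with i.i.d. weights of size $D^{-1/2}$, and we give no convergence rates. Deep networks and small initializations need further arguments.

# Appendices

## A Convergence of weight changes

The argument has the following steps.

- **Lemma 1** collects the estimates on the data.
- **Lemma 2** constructs an approximate solution for $N=o(\sqrt D)$, which gives Theorem 1.
- **Lemma 3** shows that large leverage scores have small total mass.
- **Lemma 4**, the main step, bounds the dual objective from above.
- **Lemma 5** gives a matching lower bound, which yields Theorem 2.

**Setup.** Write $\mathbf X_{:i}$ for the $i$-th column, and put
$$\nu_i=\|\mathbf X_{:i}\|^2/N,\qquad \mathbf E=\mathbf X\mathbf X^\top/D-\mathbf I_N .$$
For a set $T$ of synapses, $\mathbf X_T$ keeps the columns in $T$. Define
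$$T_\delta=\{i:\ g_i(t)-g_i(s)\ge\delta(t-s)\text{ whenever }-\delta\le s\le t\le\delta\}.$$
Since $g_i$ is $C^1$ near zero and $h_i>0$, we have $\mathbb P(i\in T_\delta)\to1$ as $\delta\downarrow0$. Positive constants $c,C$ do not depend on $N$ or $D$, and inequalities are claimed for large $D$.

**Lemma 1.** *We have $\mathbb E\|\mathbf E\|_F^2\le K\gamma N$ and $\mathbb E(\nu_i-1)^4\le C/N^2$. Consequently $\mathbb E\nu_i^4\le C$ and $\max_i\nu_i\le1+O_P((D/N^2)^{1/4})$.*

*Proof.* Since the rows are independent,
$$D^2\,\mathbb E\|\mathbf E\|_F^2=N\sum_{i,j}c'_{ij}+N(N-1)\sum_{i,j}c_{ij}^2\le KN^2D .$$
The variable $\nu_i-1$ is an average of $N$ i.i.d. centered terms with bounded fourth moment, which gives the second bound. The last claim follows from a union bound. ∎

### A.1 Individual synapses

Assume the hypotheses of Theorem 1. Put $\boldsymbol\lambda^0=\mathbf r/(Dh)$ and $\mathbf u^0=\mathbf X^\top\boldsymbol\lambda^0$. Let $\mathcal B$ be the closed ball of radius $\sqrt\gamma$ around $\boldsymbol\lambda^0$. Since $\mathbb E\|\mathbf r\|^2=\sigma^2ND$, we have $\|\boldsymbol\lambda^0\|=O_P(\sqrt\gamma)$. By Lemma 1,
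$$\sup_{\boldsymbol\lambda\in\mathcal B}\|\mathbf X^\top\boldsymbol\lambda\|_\infty^2\le N\max_i\nu_i\cdot O_P(\gamma)=O_P\big((N^2/D)^{3/4}\big)=o_P(1).\tag{3}$$

**Lemma 2.** $\|\mathbf Xg(\mathbf u^0)-\mathbf r\|=O_P(N)$.

*Proof.* With probability tending to one, $\|\mathbf E\|_F\le1/2$, $\max_i|\Delta_i|\le D^{1/4}$ and $\|\mathbf u^0\|_\infty\le1$. Expectations in this proof are conditional on an $\mathbf X$ with $\|\mathbf E\|_F\le1/2$, so that $\|\mathbf X\|_{\rm op}^2\le2D$.

Let $\mathbf A=\mathbf X^\top\mathbf X/D$ and $\mathbf H=\operatorname{diag}(h_i)$. Then $h\mathbf u^0=\mathbf A\boldsymbol\Delta+\mathbf X^\top\boldsymbol\varepsilon/\sqrt D$, with $A_{ii}=\gamma\nu_i$ and $\sum_jA_{ij}^2\le2\gamma\nu_i$. Decompose
$$\mathbf Xg(\mathbf u^0)-\mathbf r=\mathbf E\mathbf r+\mathbf X(\mathbf H-h\mathbf I)\mathbf u^0+\mathbf X\big(g(\mathbf u^0)-\mathbf H\mathbf u^0\big).$$

**First term.** The vector $\mathbf r$ is centered with covariance at most $CD\,\mathbf I$. So $\mathbb E\|\mathbf E\mathbf r\|^2\le CD\|\mathbf E\|_F^2=O_P(N^2)$.

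**Second term.** With $\tilde h_i=h_i-h$, this term equals $1/h$ times
$$\sum_{i\ne j}\tilde h_i\Delta_jA_{ij}\mathbf X_{:i}+\sum_{i,n}\tilde h_i\varepsilon_n\frac{X_{ni}}{\sqrt D}\mathbf X_{:i}+\gamma\sum_i\tilde h_i\Delta_i\nu_i\mathbf X_{:i}.$$
In the first sum, different unordered pairs $\{i,j\}$ give orthogonal contributions in $L^2$. In the second, all terms are orthogonal. Both sums therefore have second moment at most $C\gamma N\sum_i\nu_i^2=O_P(N^2)$.

In the third sum we may replace $\tilde h_i\Delta_i$ by $\tilde h_i\Delta_i\mathbf 1\{|\Delta_i|\le D^{1/4}\}$. These variables are i.i.d., with mean $O(1)$ and variance $O(\sqrt D)$. The second moment is then at most
$$CD\gamma^2\sum_i\nu_i^2+C\sqrt D\,\gamma^2N\sum_i\nu_i^3=O_P(N^2+N^3/\sqrt D)=O_P(N^2).$$

**Third term.** By (A3), its squared norm is at most $2D\sum_iL_i^2(u_i^0)^4$. The variable $hu_i^0-\gamma\nu_i\Delta_i$ is independent of synapse $i$. It is a linear form in independent centered variables, with squared coefficients summing to at most $3\gamma\nu_i$. Hence
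$$\mathbb E\big[L_i^2(u_i^0)^4;\ |\Delta_i|\le D^{1/4}\big]\le C(\gamma^2\nu_i^2+D\gamma^4\nu_i^4)\le C\gamma^2(\nu_i^2+\nu_i^4),$$
because $D\gamma^2\le1$. The squared norm is thus $O_P(D^2\gamma^2)=O_P(N^2)$. ∎

**Proof of Theorem 1.** Fix $\delta$ with $\theta:=\mathbb P(i\in T_\delta)\ge1/2$, and write $T=T_\delta$. Since $T$ is independent of $\mathbf X$,
$$\mathbb E\|\mathbf X_T\mathbf X_T^\top-\theta\mathbf X\mathbf X^\top\|_F^2\le\sum_i\mathbb E\|\mathbf X_{:i}\|^4\le CN^2D=o(D^2).$$
So $\mathbf X_T\mathbf X_T^\top\succeq(D/8)\mathbf I$ with probability tending to one. Together with (3), this makes
$$\Psi(\boldsymbol\lambda)=\sum_iG_i\big((\mathbf X^\top\boldsymbol\lambda)_i\big)-\mathbf r^\top\boldsymbol\lambda$$
strongly convex on $\mathcal B$ with modulus $\delta D/8$.

By Lemma 2, $\|\nabla\Psi(\boldsymbol\lambda^0)\|=O_P(N)$. The minimizer $\boldsymbol\lambda$ of $\Psi$ on $\mathcal B$ therefore satisfies $\|\boldsymbol\lambda-\boldsymbol\lambda^0\|=O_P(\gamma)$. It is interior with probability tending to one, and then $\mathbf u=\mathbf X^\top\boldsymbol\lambda$ solves (2). For each fixed $i$,
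$$\gamma^{-1/2}|u_i-u_i^0|\le\gamma^{-1/2}\sqrt{N\nu_i}\;O_P(\gamma)=O_P(N/\sqrt D)=o_P(1).$$

It remains to treat $\mathbf u^0$. Fix coefficients $\alpha_i$, and put $\mathbf z=\sum_{i\in\mathcal A}\alpha_i\mathbf X_{:i}$ and $s^2=\boldsymbol\alpha^\top\Sigma_{\mathcal A}\boldsymbol\alpha$. The entries of $\mathbf z$ are i.i.d. with bounded eighth moment, so $\|\mathbf z\|^2/N\to s^2$ and $\|\mathbf z\|_\infty^2/N\to0$ in probability. We have
$$\sum_{i\in\mathcal A}\alpha_i\frac{hu_i^0}{\sqrt\gamma}=\sum_j\frac{\mathbf z^\top\mathbf X_{:j}}{\sqrt{ND}}\Delta_j+\sum_n\frac{z_n}{\sqrt N}\varepsilon_n .$$
The squared coefficients of the $\Delta_j$ sum to $\mathbf z^\top(\mathbf I+\mathbf E)\mathbf z/N\to s^2$. The largest is at most $(\|\mathbf z\|^2/N)\gamma\max_j\nu_j=o_P(1)$. Lindeberg's theorem, applied given $\mathbf X$, yields the limit $\mathcal N(0,\sigma^2s^2)$. The Cramér–Wold device finishes the proof. Every step also applies to $g_i(t)=h_it$. ∎

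### A.2 The histogram

Now assume the hypotheses of Theorem 2. Define the dual objective
$$\mathcal L(\mathbf v)=\sum_i\ell_i(v_i),\qquad \ell_i(t)=\Delta_it-G_i(t),$$
and put $B_i=1+\Delta_i^2+\max_\pm F_i(\Delta_i\pm\varrho_i)$. Then $\mathbb EB_1^4<\infty$. The Fenchel–Young inequality at $\Delta_i+\varrho_i\operatorname{sign}t$ gives
$$\ell_i(t)\le B_i-\varrho_i|t|.\tag{4}$$
So $\mathcal L$ has a unique maximizer $\mathbf u$ on $V$. It satisfies $\boldsymbol\Delta-g(\mathbf u)\perp V$, which is (2). It follows that $\mathcal L(\mathbf u)=\sum_iF_i(g_i(u_i))=D_\phi(\mathbf w^\infty,\mathbf w^0)$.

The *leverage scores* $\tau_i$ of a subspace are the diagonal entries of its orthogonal projection. They lie in $[0,1]$ and sum to its dimension.

**Lemma 3.** *Let $R$ be a random set of synapses, independent of $\mathbf X$, with $\mathbb P(i\notin R)\le\gamma$. Let $\tau_i$ be the leverage scores of the row space $V_R$ of $\mathbf X_R$. For every $s>0$,*
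$$\mathbb E\sum_{i:\,\tau_i>s}\tau_i\le CN\big(\gamma+(\gamma/s)^3\big).$$

*Proof.* Let $n_0$ count the eigenvalues below $1/4$ of
$$\mathbf X_R\mathbf X_R^\top/D=\mathbf I+\mathbf E-\mathbf X_{R^c}\mathbf X_{R^c}^\top/D .$$
At most $4\|\mathbf E\|_F^2$ eigenvalues of $\mathbf E$ are below $-1/2$. At most $4\|\mathbf X_{R^c}\|_F^2/D$ eigenvalues of $\mathbf X_{R^c}\mathbf X_{R^c}^\top/D$ exceed $1/4$. By Weyl's inequality and Lemma 1, $\mathbb En_0\le C\gamma N$.

Splitting the singular vectors at this level, write the projection onto $V_R$ as $\mathbf P'+\mathbf P''$, where $\mathbf P'\preceq4\mathbf X_R^\top\mathbf X_R/D$ and $\operatorname{tr}\mathbf P''\le n_0$. For each $i$, either $\tau_i\le2P''_{ii}$ or $\tau_i\le8\gamma\nu_i$. Therefore
$$\sum_{\tau_i>s}\tau_i\le2n_0+8\gamma\sum_i\nu_i\mathbf 1\{\nu_i>s/(8\gamma)\},$$
and the claim follows from $\mathbb E\nu_i^4\le C$. ∎

We use the **geometric Brascamp–Lieb inequality** (Ball, 1989). Suppose unit vectors $\mathbf a_i$ in a Euclidean space and numbers $\tau_i>0$ satisfy $\sum_i\tau_i\mathbf a_i\mathbf a_i^\top=\mathbf I$. Then for integrable $\varphi_i\ge0$,
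$$\int\prod_i\varphi_i(\mathbf a_i^\top\mathbf v)^{\tau_i}\,d\mathbf v\le\prod_i\Big(\int_{\mathbb R}\varphi_i\Big)^{\tau_i}.$$
Apply this in a subspace $U$ with leverage scores $\tau_i$. Take $\mathbf a_i$ to be the normalized projection of the $i$-th basis vector, and $\varphi_i(t)=m(\sqrt{\tau_i}\,t)^{1/\tau_i}$. For bounded integrable $m\ge0$ with $m(0)=1$, we get
$$\int_U\prod_im(v_i)\,d\mathbf v\le\prod_{\tau_i>0}\Big(\tau_i^{-1/2}\int_{\mathbb R}m^{1/\tau_i}\Big)^{\tau_i}.\tag{5}$$

**Lemma 4.** $\mathbb E\,\mathcal L(\mathbf u)\le N\sigma^2/(2h)+o(N)$.

*Proof.* Fix $\delta\in(0,1)$; constants may depend on it. Set
$$M=\gamma^{-1/6},\qquad\beta=\gamma^{7/20},\qquad\rho=\gamma^{2/a},$$
so that $\beta M^2=\gamma^{1/60}\to0$.

**Truncation.** Let $R=\{i:B_i\le M^2,\ \varrho_i\ge\rho\}$. The moment assumptions give $\mathbb P(i\notin R)=o(\gamma^{4/3})$. By Hölder's inequality, $\mathbb E[B_i;\,i\notin R]=o(\gamma)$. So by (4),
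$$\mathbb E\,\mathcal L(\mathbf u)\le\mathbb E\,\mathcal M+o(N),\qquad\mathcal M=\max_{\mathbf v\in V_R}\sum_{i\in R}\ell_i(v_i).\tag{6}$$
Write $\mathbb E'$ and $\mathbb P'$ for conditioning on $(\mathbf X,R)$. The synapses in $R$ remain i.i.d., with $|\Delta_i|\le M$, mean $\mu:=\mathbb E'\Delta_i=o(\gamma)$ and $\mathbb E'\Delta_i^2\to\sigma^2$. Their law is the same for every $(\mathbf X,R)$, so the error terms below are uniform.

Let $d=\dim V_R\le N$; the case $d=0$ is trivial. Put $\Theta=\sum_{\tau_i>\beta^2}\tau_i$. By Lemma 3,
$$\mathbb E\,\Theta\le C\gamma^{9/10}N.\tag{7}$$

**A majorant.** Define
$$k_i=\min\Big\{\frac1\delta,\ \inf_{0<|t|\le\delta}\frac{g_i(t)}t\Big\},\qquad q_i(t)=\Delta_it-k_i\int_0^{|t|}\min(s,\delta)\,ds .$$
Since $g_i$ is increasing, $\ell_i\le q_i$. Also $|q_i'|\le|\Delta_i|+1$, and $q_i(t)+k_it^2/2$ is convex. For $i\in R$ we have $\bar k:=\mathbb E'k_i\to\mathbb Ek_1>0$, and we put
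$$\tilde\ell_i(t)=\min\{q_i(t),\,3M^2-\rho|t|\},\qquad\hat\ell_i(t)=\tilde\ell_i(t)+\mathbf 1\{|t|>2M\}.$$
By (4), $\ell_i\le\tilde\ell_i$. Since $q_i(t)\le M|t|$, we have $\hat\ell_i=\tilde\ell_i=q_i$ on $[-2M,2M]$. The added indicator will pay for smoothing the kink of $\tilde\ell_i$. We now estimate
$$\mathcal I=\int_{V_R}\exp\Big(\beta\sum_{i\in R}\hat\ell_i(v_i)\Big)d\mathbf v$$
from both sides.

**One-dimensional bounds.** Let $m(t)=\mathbb E'e^{\beta\hat\ell_i(t)}$ and $\kappa=\bar k-\beta(\sigma^2+\delta)$. We claim that
$$m(t)\le\begin{cases}\exp(\beta\mu t-\beta\kappa t^2/2),&|t|\le\beta^{1/4},\\ \exp(-c\beta^{3/2}),&|t|>\beta^{1/4},\end{cases}\qquad\int_{\mathbb R} m\le\frac4{\beta\rho}.\tag{8}$$
The integral bound holds because $m(t)\le e^{\beta(3M^2+1)}e^{-\beta\rho|t|}\le2e^{-\beta\rho|t|}$.

For $|t|\le\beta^{1/4}$, we have $\hat\ell_i(t)=\Delta_it-k_it^2/2$. Uniformly in this range, $\beta\hat\ell_i(t)\to0$ and $\mathbb E'\hat\ell_i(t)^2=(\sigma^2+o(1))t^2$. Expanding the exponential to second order gives the first case.

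For larger $t$, use $\beta\tilde\ell_i\le\min(\beta q_i,1)$ and the inequality $e^{\min(x,1)}\le1+x+x^2$, valid for all real $x$. They give
$$\mathbb E'e^{\beta\tilde\ell_i(t)}\le1-\beta|t|\Big(\frac{\bar k}2\min(|t|,\delta)-|\mu|-C\beta|t|\Big).$$
For a small constant $\theta>0$ and $\beta^{1/4}<|t|\le\theta/\beta$, the right side is at most $\exp(-\bar k\beta|t|\min(|t|,\delta)/4)$. This proves the second case on that range. Indeed, the extra factor $e^\beta$ appears only when $|t|>2M$, where the bound is at most $e^{-c\beta M}$.

Finally, let $|t|>\theta/\beta$. Since $\Delta_1$ is centered and not constant, there is $c_0>0$ with $\mathbb P'(\Delta_i\operatorname{sign}t\le-c_0)\ge c_0$. On this event $\beta\hat\ell_i(t)\le-c_0\theta+\beta$, and always $\beta\hat\ell_i(t)\le\beta(3M^2+1)=o(1)$. So $m(t)\le1-c$, which completes (8).

**Upper bound on $\mathcal I$.** Let $0<\tau\le1$. Split the integral at $|t|=\beta^{1/4}$, and write $m^{1/\tau}=m^{1/\tau-1}m$ on the outer part. Then (8) gives
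$$\tau^{-1/2}\int m^{1/\tau}\le\sqrt{\frac{2\pi}{\beta\kappa}}\;e^{\beta\mu^2/(2\kappa\tau)}\big(1+\omega(\tau)\big),\qquad\omega(\tau)=\frac{C\,e^{-c\beta^{3/2}/\tau}}{\rho\sqrt{\beta\tau}} .$$
Uniformly for $\tau\le\beta^2$, $\omega(\tau)$ is smaller than any power of $\gamma$. For all $\tau$, we have $\omega(\tau)\le C\rho^{-1}\beta^{-5/4}$, so $\log(1+\omega(\tau))\le C\log(1/\gamma)$.

By independence, $\mathbb E'\mathcal I=\int_{V_R}\prod_im(v_i)\,d\mathbf v$. Jensen's inequality, (5) and $D\mu^2=o(N)$ now yield
$$\mathbb E'\log\mathcal I\le\frac d2\log\frac{2\pi}{\beta\kappa}+o(\beta N)+C\,\Theta\log\frac1\gamma.\tag{9}$$

**Lower bound on $\mathcal I$.** Let $\mathbf v$ attain $\mathcal M$. Let $\boldsymbol\xi$ be an independent centered Gaussian vector in $V_R$ with covariance $(\beta\bar k)^{-1}\mathbf I$, so that $\mathbb E_\xi\xi_i^2=\tau_i/(\beta\bar k)$. Jensen's inequality with respect to the density of $\mathbf v+\boldsymbol\xi$ gives
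$$\log\mathcal I\ge\beta\sum_{i\in R}\mathbb E_\xi\hat\ell_i(v_i+\xi_i)+\frac d2\log\frac{2\pi e}{\beta\bar k}.\tag{10}$$
The function $e_i=q_i-\tilde\ell_i$ is nonnegative, is $2M$-Lipschitz, and vanishes on $[-2M,2M]$. Considering both values of the indicator, we find
$$e_i(v_i+\xi_i)-\mathbf 1\{|v_i+\xi_i|>2M\}\le e_i(v_i)+(2M|\xi_i|-1)_+ .$$
Together with the convexity of $q_i(t)+k_it^2/2$, this shows that
$$\mathbb E_\xi\hat\ell_i(v_i+\xi_i)\ge\ell_i(v_i)-\frac{k_i\tau_i}{2\beta\bar k}-\mathbb E_\xi(2M|\xi_i|-1)_+ .\tag{11}$$
The last expectation is at most $C_j(M^2\tau_i/\beta)^j$ for every $j\ge1/2$.

- If $\tau_i\le\beta^2$, take $j=43$. The bound is at most $C\tau_i(M^2/\beta)(M^2\beta)^{42}=C\gamma^{1/60}\tau_i$.
- If $\tau_i>\beta^2$, take $j=1/2$. The bound is at most $CM\beta^{-3/2}\tau_i\le C\gamma^{-7/10}\tau_i$.

**Combining the bounds.** Insert (11) into (10) and apply $\mathbb E'$. The term $\mathbb E'\sum_ik_i\tau_i/(2\bar k)=d/2$ cancels the factor $e$ in (10) exactly. Comparing with (9), we obtain
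$$\mathbb E'\mathcal M\le\frac d{2\beta}\log\frac{\bar k}\kappa+o(N)+C\gamma^{-7/10}\Theta\le\frac{N(\sigma^2+\delta)}{2\,\mathbb Ek_1}+o(N)+C\gamma^{-7/10}\Theta .$$
By (6) and (7), $\limsup\mathbb E\mathcal L(\mathbf u)/N\le(\sigma^2+\delta)/(2\mathbb Ek_1)$. As $\delta\downarrow0$, $k_1$ increases to $h_1$, and monotone convergence proves the lemma. ∎

We now construct a vector that attains this bound. Let $s_1,\dots,s_N$ be the eigenvalues of $\mathbf I+\mathbf E$. Let $\mathbf Q$ project onto the right singular vectors of $\mathbf X$ with $s_n\ge1/2$. Then $Q_{ii}\le2\gamma\nu_i$. Comparing $\mathbf Q$ with $\mathbf X^\top\mathbf X/D$ in the nuclear norm gives
$$\sum_i|Q_{ii}-\gamma\nu_i|\le\sum_n|s_n-1|\le\sqrt N\|\mathbf E\|_F .$$
By Lemma 1, $\max_iQ_{ii}=O_P(\sqrt\gamma)$. We redefine $\mathbf Q=0$ on the event $\max_iQ_{ii}>\gamma^{2/5}$, whose probability tends to zero. With $M=\gamma^{-1/6}$ as before, Lemma 1 gives
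$$M^2\max_iQ_{ii}\le\gamma^{1/15},\qquad\mathbb E\sum_i|Q_{ii}-\gamma|=o(N).\tag{12}$$
Let $\bar\Delta_i$ be $\Delta_i\mathbf 1\{|\Delta_i|\le M\}$ minus its mean, and set $\bar{\mathbf u}=\mathbf Q\bar{\boldsymbol\Delta}/h\in V$.

**Lemma 5.** $\mathbb E\,\mathcal L(\bar{\mathbf u})\ge N\sigma^2/(2h)-o(N)$.

*Proof.* Condition on $\mathbf X$. The linear part has mean $\mathbb E\,\boldsymbol\Delta^\top\bar{\mathbf u}=(\sigma^2/h+o(1))\operatorname{tr}\mathbf Q$.

Let $\Gamma(s)=\mathbb E\max_\pm G_1(\pm s)$ for $s\ge0$. By (A4) and dominated convergence, $\Gamma(s)/s^2\to h/2$ as $s\to0$. So for every $\epsilon>0$,
$$\Gamma(s)\le(h/2+\epsilon)s^2+C_\epsilon s^3e^{s^2}.$$
The variable
$$S_i=\frac1h\Big(\Big|\sum_{j\ne i}Q_{ij}\bar\Delta_j\Big|+2MQ_{ii}\Big)$$
dominates $|\bar u_i|$ and is independent of synapse $i$. Hence $\mathbb EG_i(\bar u_i)\le\mathbb E\Gamma(S_i)$. Using $\sum_jQ_{ij}^2=Q_{ii}$ and (12), we have, uniformly in $i$ and $\mathbf X$,
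$$\mathbb ES_i^2\le(\sigma^2/h^2+o(1))Q_{ii},\qquad\mathbb ES_i^6\le CQ_{ii}^3,\qquad\mathbb Ee^{2S_i^2}\le C .$$
The second bound follows from the Marcinkiewicz–Zygmund inequality, and the third from Hoeffding's inequality. By Cauchy–Schwarz, $\mathbb ES_i^3e^{S_i^2}\le CQ_{ii}^{3/2}=o(Q_{ii})$.

Since $\epsilon$ is arbitrary, $\sum_i\mathbb EG_i(\bar u_i)\le(\sigma^2/(2h)+o(1))\operatorname{tr}\mathbf Q$. Finally, $\mathbb E\operatorname{tr}\mathbf Q=N-o(N)$ by (12). ∎

**Proof of Theorem 2.** Since $\mathcal L(\mathbf u)\ge\mathcal L(\bar{\mathbf u})$, Lemmas 4 and 5 give the formula for $\mathbb ED_\phi$. They also give $\mathbb E[\mathcal L(\mathbf u)-\mathcal L(\bar{\mathbf u})]=o(N)$.

**Most synapses are close to $\bar{\mathbf u}$.** Because $\boldsymbol\Delta-g(\mathbf u)\perp V$,
$$\mathcal L(\mathbf u)-\mathcal L(\bar{\mathbf u})=\sum_i\int_{\bar u_i}^{u_i}\big(g_i(u_i)-g_i(t)\big)\,dt .$$
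Every term is nonnegative. If $i\in T_\delta$ and $|\bar u_i|\le\delta/2$, the $i$-th term is at least $\frac\delta2\min(|u_i-\bar u_i|,\delta/2)^2$.

Now let $i$ be a uniform random index, independent of everything else. For fixed $\epsilon,\delta>0$, Markov's inequality gives
$$\mathbb P\big(|u_i-\bar u_i|>\epsilon\sqrt\gamma\big)\le\mathbb P(i\notin T_\delta)+\mathbb P(|\bar u_i|>\delta/2)+\frac{o(N)}{\delta\epsilon^2\gamma D}.$$
The last two terms vanish, since $\mathbb E\bar u_i^2\le C\gamma$ and $\gamma D=N$. Letting $\delta\downarrow0$ shows that $Z_i-h\bar u_i/\sqrt\gamma\to0$ in probability.

**Two random synapses.** We finish with a second moment argument, as in Diaconis & Freedman (1984). Let $i,j$ be independent uniform indices; they differ with probability tending to one. By (12), $Q_{ii}/\gamma$ and $Q_{jj}/\gamma$ tend to one in probability. Also $\mathbb E(Q_{ij}/\gamma)^2\le N/(\gamma D)^2=1/N$. Given $(\mathbf X,i,j)$, the vector
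$$\frac h{\sqrt\gamma}(\bar u_i,\bar u_j)=\sum_l\frac{(Q_{il},Q_{jl})}{\sqrt\gamma}\,\bar\Delta_l$$
is a sum of independent centered terms, and its covariance tends to $\sigma^2\mathbf I_2$ in probability. Since $Q_{il}^2\le Q_{ii}Q_{ll}$, (12) bounds the norm of every term by $2\gamma^{1/30}\sqrt{(Q_{ii}+Q_{jj})/\gamma}=o_P(1)$.

We may therefore delete the terms $l=i,j$. The remaining sum is independent of synapses $i$ and $j$, and Lindeberg's theorem applies to it. Hence $(W_i^0,Z_i)$ and $(W_j^0,Z_j)$ converge jointly to independent samples from $\operatorname{law}(W_1^0)\otimes\mathcal N(0,\sigma^2)$.

For bounded continuous $\varphi$, the mean of $D^{-1}\sum_l\varphi(W_l^0,Z_l)$ thus converges to the required value, and its variance tends to zero. ∎

**Proof of Corollary 1.** Let $\Omega_i=\tilde f''(W_i^0)h_i$. This is the derivative at zero of $t\mapsto\tilde f'(W_i^0+g_i(t))$. For a uniform index $i$, the law of $W_i^0$ is fixed, $u_i\to0$ in probability, and $Z_i$ is tight. The normalized change for $\tilde f$ therefore equals $\Omega_iZ_i+o_P(1)$. The two-synapse argument applies with $\Omega_i$ in place of $W_i^0$, and gives the stated limit.

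The characteristic function of $\Omega Z$ is $\mathbb Ee^{-t^2\sigma^2\Omega^2/2}$. By uniqueness of Laplace transforms, it is Gaussian exactly when $\Omega$ is constant. ∎

## B Details of the counterexamples

We use the classical Walsh construction of pairwise independent signs. Let $U_0,U_1,\dots$ be independent uniform signs. For $j\ge1$ with binary digits $j_b$, put $\chi_j=\prod_bU_b^{j_b}$. The $\chi_j$ are pairwise independent uniform signs.

The vector $(\chi_1,\dots,\chi_D)$ is uniform on a set of at most $2D$ points. We call it the *address* of the sample. A sample is a *repeat* if an earlier sample has the same address.

Let $\zeta_j$ be i.i.d. uniform on $[-\sqrt3,\sqrt3]$, independent of the signs. For numbers $\vartheta_j\in[0,1]$, set
$$x_j=\sqrt{1-\vartheta_j^2}\,\chi_j+\vartheta_j\zeta_j .$$
These inputs are centered, bounded and pairwise independent, with unit variance. A repeat occurs with probability at least $1-e^{-N(N-1)/(4D)}$, which is bounded away from zero when $N\ge c\sqrt D$. Two samples with the same address differ by the vector $\mathbf v\in V$ with entries $v_j=\vartheta_j(\zeta_j-\zeta_j')$.

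**Proof of Theorem 3.**

**Part 1.** Take $\vartheta_j=2^{-j}$. The matrix $\mathbf X$ has a density, so it has rank $N$ almost surely. Here $\mathbf u=\mathbf P\boldsymbol\Delta$, where $\mathbf P$ projects onto $V$. Given $\mathbf X$, we have $u_1\sim\mathcal N(0,\sigma^2P_{11})$.

For the first repeat, $\|\mathbf v\|^2\le4$, and $|v_1|\ge1/2$ with a fixed positive probability. On that event $P_{11}\ge v_1^2/\|\mathbf v\|^2\ge1/16$. So $\mathbb P(|u_1|\ge1)$ is bounded away from zero, and $Z_1=u_1/\sqrt\gamma$ is not tight.

**Part 2.** Take $\vartheta_1=1$ and all other $\vartheta_j=0$. A repeat almost surely puts the first basis vector in $V$, which forces $W_1^\infty=W_1^*$. Then $u_1=g_1^{-1}(\Delta_1)$. This variable is independent of $\mathbf X$, has a fixed law, and is nonzero with positive probability. So $Z_1$ is not tight.

**Part 3.** Take $\vartheta_j=\mathbf 1\{j\le k\}$ with $k=\lfloor c^2D/20\rfloor$. If the first $\lfloor N/2\rfloor$ samples have fewer than $N/4$ distinct addresses, there are at least $N/4-1\ge k$ repeats. Otherwise, each later sample independently hits one of those addresses with probability at least $N/(8D)\ge c/8$. By the law of large numbers, there are again at least $k$ repeats with probability tending to one.

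Subtract from each of $k$ repeats the first sample with its address. The differences are supported on the first $k$ coordinates and have a joint density there, so they span those coordinates almost surely. Hence $W_j^\infty=W_j^*$ for all $j\le k$.

Suppose $(W_1^0,W_1^*)$ has an atom of mass $p_0$. Then $(p_0+o_P(1))k$ of these synapses sit at that atom, and they share one value of $Z_j$. The histogram thus has an atom of mass at least $p_0c^2/20-o_P(1)$.

**Part 4.** Take all $\vartheta_j=0$. A repeat gives two identical inputs whose labels differ almost surely. ∎
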